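# Averaging Overall and Conditional Frequencies Can Destroy Convergence in Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

In Aoyagi's model of learning with pattern recognition, a belief is a weighted average of the opponent's overall frequency of play and the frequency conditional on a recent pattern. For patterns of a common bounded length, either frequency, if used alone by both players, leads to equilibrium in every zero-sum game with a unique equilibrium. We show that no constant intermediate weight does. For every $\theta>0$ and every bound on the recognition thresholds, we construct an open set of zero-sum games and initial beliefs with the following property: players who use patterns of length one never play their unique equilibrium actions, whatever history-dependent weights in $[\theta,1-\theta]$ they use. Convergence is restored if both players asymptotically follow the same kind of frequency, which answers Aoyagi's question about vanishing switching thresholds. *Journal of Economic Literature* Classification Numbers: C72, D83.

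## 1. INTRODUCTION

A player who notices a pattern must decide how far to trust it. Suppose that in matching pennies the opponent has chosen Heads in half of all past periods, but in nine tenths of those that followed the action profile just observed. Fictitious play forecasts Heads with probability 0.5, and conditional fictitious play with probability 0.9. A player who doubts the pattern may prefer a number in between.

Aoyagi [2] allows any such compromise, with a weight that may depend on history. His global convergence theorem, however, concerns an extreme case. If both players put weight one on the conditional frequency, and eventually use patterns of the same bounded length, their beliefs converge in every zero-sum game with a unique equilibrium [2, Proposition 5]. Weight zero gives the fictitious play of Brown [4], for which the same conclusion is due to Robinson [10]. One might expect the intermediate weights to inherit convergence from the two extremes.

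This paper shows that they do not. For weights bounded away from zero and one, and patterns of length one, we construct zero-sum games in which play cycles forever from suitable initial beliefs. The equilibrium is unique and strict, yet neither equilibrium action is ever played. The example does not rely on tie-breaking and survives payoff perturbations. It applies when both players use the same constant weight, and also when they vary their weights arbitrarily within the given bounds.

Shapley [11] showed that fictitious play can cycle outside the zero-sum class. Within that class, Daskalakis and Pan [5] and Abernethy, Lazarsfeld, and Wibisono [1] construct games in which it converges slowly. Moon [9] shows that it need not select a point from a continuum of equilibria. In these zero-sum examples beliefs still approach the equilibrium set, whereas in ours they stay away from it. Sonsino [12] studies another model of pattern recognition, and Fudenberg and Levine [6] run a randomized fictitious play separately within each category of histories. Our effect comes from pooling observations across categories only partially. Our positive result applies the known robustness of zero-sum fictitious play to small errors [3, 8, 13].

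Sections 2 and 3 describe the model. Section 4 states the results and explains the construction. Section 5 discusses their limits. The proofs are in the Appendix.

## 2. THE MODEL OF REPEATED PLAY

Two players repeatedly play a finite zero-sum game $G$. Player 1 chooses a row $r$, player 2 chooses a column $y$, and player 2 pays $\pi(r,y)$ to player 1. We extend $\pi$ bilinearly.

After $t$ periods, player $i$ holds a belief $\lambda_i^t$ about the opponent's next action. The initial beliefs $\lambda_i^0$ are given. Behavior is *myopic*: each player chooses a best response to his belief, with ties resolved in any manner. A profile $m=(m_1,m_2)$ of mixed actions is *stable* if $(\lambda_2^t,\lambda_1^t)\to m$ with probability one.

## 3. ASSESSMENT RULES WITH PATTERN RECOGNITION

A *pattern* is a finite string of action profiles. Player $i$ has thresholds $k_i(n)\in\{2,3,\dots,\infty\}$. He recognizes the pattern formed by the last $n$ profiles if it has occurred at least $k_i(n)$ times, and he uses one of the patterns he recognizes.

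The *record* of a pattern is the list of profiles that immediately followed its earlier occurrences. Let $f_i^t$ be the frequency of the opponent's actions in the whole history, and $g_i^t$ their frequency in the record of the pattern used. If no pattern is recognized, put $g_i^t=f_i^t$. The belief is

$$\lambda_i^t=\beta_i^t g_i^t+(1-\beta_i^t)f_i^t, \tag{1}$$

where the weight $\beta_i^t\in[0,1]$ is any function of the history.

We call the rules *asymptotically symmetric* if, with probability one, both players eventually use patterns of one and the same length. Our counterexample uses the simplest such rules:

$$k_i(1)\le k,\qquad k_i(n)=\infty\quad (n\ge2,\ i=1,2). \tag{2}$$

## 4. STABILITY OF NASH EQUILIBRIUM

### 4.1. *Intermediate Weights*

PROPOSITION 1. *For every $\theta\in(0,1/2]$ and every integer $k\ge2$, there are a nonempty open set of $14\times13$ zero-sum games and a nonempty open set of initial beliefs with the following properties.*

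(i) *Each game has a unique Nash equilibrium, and it is strict.*

(ii) *Let the assessment rules satisfy* (1) *and* (2), *with $\theta\le\beta_i^t\le1-\theta$ at every history. Along every path of myopic play from these initial beliefs, neither player ever chooses his equilibrium action. Neither player's beliefs converge, and neither do the overall frequencies.*

The cycle takes place in an $8\times8$ *core*, with rows $a_s,b_s$ and columns $c_s,z_s$, where subscripts are read modulo 4. Let $M$ be a large integer and put

$$H=M^{35},\qquad K=M^{28},\qquad J=M^{25}.$$

Figure 1 gives the core payoffs. The table is the same for every $s$. The remaining actions start the cycle and supply the strict equilibrium.

| | $c_{s-1}$ | $c_s$ | $c_{s+1}$ | $c_{s+2}$ | $z_{s-1}$ | $z_s$ | $z_{s+1}$ | $z_{s+2}$ |
|---|---|---|---|---|---|---|---|---|
| $b_{s-1}$ | $0$ | $M^4$ | $M^8$ | $M^8$ | $M^8$ | $H$ | $H$ | $2H$ |
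| $a_{s-1}$ | $1$ | $-M^3$ | $M^4$ | $M^7$ | $2H$ | $-K$ | $H$ | $2H+J$ |
| $b_s$ | $M^8$ | $0$ | $M^4$ | $M^8$ | $2H$ | $M^8$ | $H$ | $H$ |
| $a_s$ | $M^7$ | $1$ | $-M^3$ | $M^4$ | $2H+J$ | $2H$ | $-K$ | $H$ |
| $b_{s+1}$ | $M^8$ | $M^8$ | $0$ | $M^4$ | $H$ | $2H$ | $M^8$ | $H$ |
| $a_{s+1}$ | $M^4$ | $M^7$ | $1$ | $-M^3$ | $H$ | $2H+J$ | $2H$ | $-K$ |
| $b_{s+2}$ | $M^4$ | $M^8$ | $M^8$ | $0$ | $H$ | $H$ | $2H$ | $M^8$ |
| $a_{s+2}$ | $-M^3$ | $M^4$ | $M^7$ | $1$ | $-K$ | $H$ | $2H+J$ | $2H$ |

FIGURE 1. Payments to player 1 in the core.

The idea is that one outdated record can produce another. Play proceeds in stages. When stage $s$ begins, the record of $h_s=(a_s,c_s)$ says that $a_{s-1}$ comes next. Column $z_s$ is an excellent reply to $a_{s-1}$, but a very bad reply to $b_{s-1}$. While the record was being written, $b_{s-1}$ had a large overall frequency, so player 2 avoided $z_s$.

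A long run of $(b_s,c_s)$ now dilutes the overall frequency of $b_{s-1}$ and leaves the record of $h_s$ untouched. When $h_s$ returns, player 2 trusts the record, plays $z_s$ repeatedly, and loses heavily.

These mistakes have two effects. Through the overall frequency, they make player 1 expect more than the value of the game, so that he continues to avoid his equilibrium action. Through the record of $h_s$, they lead him to answer $h_s$ with $a_{s+1}$, and player 2 then learns to answer it with $c_{s+1}$. Play alternates for a while between $h_s$ and $h_{s+1}$. This writes a longer record saying that $a_s$ follows $h_{s+1}$, which is what the next stage requires.

### 4.2. *Weights Near the Extremes*

The next result shows why Proposition 1 needs both bounds on the weights.

PROPOSITION 2. *Let $G$ be zero-sum with a unique equilibrium $m$. For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for all asymptotically symmetric rules* (1) *with bounded pattern length. Along almost every path on which*

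$$\limsup_{t}\max_i\|\lambda_i^t-f_i^t\|<\delta\quad\text{or}\quad\limsup_t\max_i\|\lambda_i^t-g_i^t\|<\delta,$$

*we have $\limsup_t\|\lambda_i^t-m_j\|\le\varepsilon$ for $i\neq j$. If $m$ is strict, $\delta$ can be chosen so that beliefs converge to $m$ on these paths.*

Together, the two propositions determine which common limiting weights guarantee stability.

COROLLARY 2.1. *Suppose both players use the same deterministic weights $\beta^t\to\beta$. The following are equivalent.*

(i) *In every zero-sum game with a unique equilibrium, that equilibrium is stable for all initial beliefs, all myopic behavior, and all asymptotically symmetric rules with these weights and bounded pattern length.*

(ii) *$\beta=0$ or $\beta=1$.*

Under Aoyagi's *discontinuous adjustment*, $\beta_i^t=1$ if $\|g_i^t-f_i^t\|>\kappa_i$, and $\beta_i^t=0$ otherwise. He proves that small fixed $\kappa_i>0$ make the equilibrium of matching pennies unstable. He asks whether stability returns when $\kappa_i$ tends to zero over time [2, Section 6]. It does, at any rate of decrease.

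COROLLARY 2.2. *Let $G$ be zero-sum with a unique equilibrium $m$, and let the rules be asymptotically symmetric with bounded pattern length. Under discontinuous adjustment with thresholds $\kappa_i^t\to0$, $m$ is stable.*

## 5. DISCUSSIONS

Two restrictions in Proposition 1 cannot be removed. The initial beliefs must be restricted, because a strict equilibrium is locally stable [2, Proposition 3]. The game must depend on $\theta$, because by Proposition 2 a given strict equilibrium is reached when both weights are close enough to zero, or both are close enough to one.

Other restrictions may be due to our method. The payoffs span many orders of magnitude, and we do not determine what intermediate weights do in small games such as matching pennies. The construction uses patterns of length one and does not decide the question for a prescribed longer length. Nor does it cover the case in which one weight is extreme and the other is intermediate.

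## APPENDIX

*Proof of Proposition 1.* Fix $\eta\le\theta/2$ with $1/\eta$ an integer. The constants implicit in $O(\cdot)$, $\gtrsim$ and $\asymp$ depend only on $\eta$. A term $o(1)$ tends to zero as $M\to\infty$, uniformly over stages and periods. We take $M$ sufficiently large.

We construct one game $\pi$. Call an action *excluded* if another action is better by at least $1/2$ under the player's belief. The proof uses only that excluded actions are not played. It therefore applies to every zero-sum game whose entries are within $1/20$ of those of $\pi$.

**Step 1: The game and the first five periods.** Put $\tau_1=kM^{40}$, $N_1=M^{-3}\tau_1$, and $t_1=3\tau_1+2N_1$. Define *virtual counts* of core actions by

$$\nu(b_0)=\tau_1,\qquad \nu(a_0)=2\tau_1,\qquad \nu(a_1)=2N_1,$$
$$\nu(c_0)=\tau_1,\qquad \nu(z_0)=M^{-18}\tau_1,\qquad \nu(c_1)=t_1-\nu(c_0)-\nu(z_0),$$

and $\nu=0$ otherwise. Each player's virtual counts sum to $t_1$.

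Add the *outside* rows $u_0,u_1,u_3,u_4,u_5,r^*$ and the outside columns $v_0,v_1,v_4,v_5,c^*$. By default, an outside row earns $0$ against a core column, and every row earns $M^8$ against an outside column. With $Q=MKN_1$ and $\Lambda=kM^{80}$, the exceptions are as follows.

- $\pi(r^*,c^*)=M^8+1$, and $\pi(r^*,y)=M^8+2$ for $y\ne c^*$.
- $\pi(u_1,v_0)=2M^8$ and $\pi(u_0,v_1)=-M$.
- $\pi(a_1,v_1)=Q$, $\pi(u_3,v_1)=Q-M$, and $\pi(u_4,v_1)=Q-4M$.
- $\pi(u_1,c_1)=-Q$, $\pi(u_1,v_4)=-Q+M$, $\pi(a_1,v_4)=1$, and $\pi(u_3,v_4)=0$.
- $\pi(u_3,z_1)=-KN_1$, and $\pi(u_3,y)=2M$ for every other core column $y$.
- $\pi(u_4,c_1)=4M$, $\pi(u_5,v_4)=5\Lambda/2$, and $\pi(u_4,v_5)=-3\Lambda/2$.

Finally, for core $r$ and $y$, define $\pi(r,v_5)$ and $\pi(u_5,y)$ by

$$\begin{aligned}\pi(r,\ v_1+2c_1+v_4+v_5)&=\Lambda+\textstyle\sum_{y'}\nu(y')\pi(r,y'),\\ \pi(u_1+a_1+u_3+u_4+u_5,\ y)&=-\Lambda+\textstyle\sum_{r'}\nu(r')\pi(r',y).\end{aligned}\tag{a1}$$

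These entries equal $(1+o(1))\Lambda$ and $-(1+o(1))\Lambda$, respectively.

The profile $(r^*,c^*)$ is a strict equilibrium, also after perturbation. Since equilibria of a zero-sum game are interchangeable, it is the only one. This proves (i).

Let the initial beliefs be close to the point masses on $v_0$ and $u_0$. Then play begins with

$$(u_1,v_1),\ (a_1,c_1),\ (u_3,c_1),\ (u_4,v_4),\ (u_5,v_5).$$

Indeed, these profiles are distinct, so no pattern is recognized and only cumulative payoffs matter. After one, two and three periods, the totals of $(a_1,u_3,u_4)$ exceed $Q$ by $(0,-M,-4M)$, $(1,M,0)$ and $(2,3M,4M)$. The totals of $(c_1,v_4)$ exceed $-Q$ by $(0,M)$, $(1,M+1)$ and $(2M+1,M+1)$. All other actions are far behind. After four periods the best totals are $(1/2+o(1))\Lambda$ for $u_5$ and $-(1/2+o(1))\Lambda$ for $v_5$.

After five periods the totals of core actions are given by (a1). Every outside action is worse than every core action of the same player by at least $\Lambda/3$. The only core profile with a nonempty record is $h_1$, whose record is the single entry $(u_3,c_1)$.

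**Step 2: Reduction to the core.** Let $n(x)$ be $\nu(x)$ plus the number of plays of $x$ from period 6 on. After $\hat t\ge5$ actual periods, we say that the *time* is $t=t_1+\hat t-5$, and we now write $f=n/t$. The *context* of a decision is the last profile played, and $g$ denotes frequencies in its record.

Suppose only core actions have been played since period 6. By (a1), a player with weight $\beta$ evaluates core actions as if his belief were

$$\alpha g+(1-\alpha)f,\qquad \alpha=\frac{\beta}{\beta+(1-\beta)t/\hat t}.$$

This holds up to an additive constant and division by a factor of at least one. If he does not recognize the context, then $\alpha=0$. Thus $\alpha\le1-\eta$ always. For $t\ge2t_1$, either $\alpha=0$ or $\alpha\ge\eta$, and the latter holds if the record has length at least $k$. The two players may have different values of $\alpha$.

Write $\lambda$ and $\mu$ for these beliefs of players 1 and 2. Write $U(r)$ for player 1's expected payoff and $V(y)$ for player 2's expected cost, normalized in the same way. An action that is excluded in terms of $U$ or $V$ is also excluded in the original terms. The entries and the deficit $\Lambda/3$ from Step 1 give

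$$U(r)\le2M^8,\qquad V(y)\ge M^8\textstyle\sum_j\mu(b_j)\qquad\text{for outside }r,y.\tag{a2}$$

**Step 3: Stages.** Given $t_s$, let $\tau_s$ be $n(c_{s-1})$ at time $t_s$, and put

$$T_s=M^8\tau_s,\qquad t_{s+1}=30T_s/\eta.$$

*Stage $s$* consists of the decisions made at times $t_s\le t<t_{s+1}$. Subscripts of actions and profiles, but not of numbers, are read modulo 4. We shall show that only the profiles in Fig. 2 occur.

| Profile | Rows in its record | Columns in its record |
|---|---|---|
| $p_s=(a_{s-1},c_s)$ | $a_{s-1},b_s$ | $c_{s-1},c_s$ |
| $q_s=(b_s,c_s)$ | $a_{s-1},b_s,a_s$ | $c_s$ |
| $h_s=(a_s,c_s)$ | $a_{s-1},b_s,a_s,a_{s+1}$, and one $u_3$ if $s\equiv1$ | $c_{s-1},c_s,c_{s+1},z_s$ |
| $(b_s,z_s),(a_s,z_s),(a_{s+1},z_s),(a_{s+1},c_s)$ | $b_s,a_s$ | $c_s,c_{s+1}$ |

FIGURE 2. Possible profiles and records.

An entry in the record of $h_s$ is *stale* if its row is $a_{s-1}$ or $u_3$. Let $N_s$ be the number of stale entries at time $t_s$, with $u_3$ counted $N_1$ times. The sum of $\pi(r,z_s)$ over the stale entries is then $-KN_s$. Also define

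$$W_s(t)=\textstyle\sum_r n(r)\,[\pi(r,c_s)-\pi(r,c_{s+1})].$$

LEMMA A1. *In stage $s$, only the rows $a_{s-1},b_s,a_s,a_{s+1}$ and the columns $c_s,c_{s+1},z_s$ are played, and play conforms to Fig. 2. At time $t_{s+1}$ the following hold.*

(i) *The last profile is $p_{s+1}$, and $W_s(t_{s+1})\ge M^3t_{s+1}/2$.*

(ii) *$n(b_s),n(c_s)\ge\eta T_s/8$, $\ n(a_s)\ge t_{s+1}/2$, and $n(a_{s-1})=O(M^{-2}T_s)$.*

(iii) *$M^{-7}N_s/10\le n(z_s)\le M^{-7}N_s$.*

(iv) *$(\eta/10)M^{-3}T_s\le N_{s+1}\le62\eta^{-2}M^{-3}T_s$. The record of $h_{s+1}$ has $O(M^{-16}T_s)$ entries that are not stale. The record of $h_s$ has length at least $(\eta/10)M^{-3}T_s$.*

*Proof of Lemma A1.* We use induction on $s$ and, within a stage, on time. The constants in the lemma's two $O$-bounds will come only from its explicit inequalities, so they do not grow with $s$.

Write $\tau,T,N$ for $\tau_s,T_s,N_s$. Earlier stages satisfy $\tau_{j+1}\asymp M^8\tau_j$. The conclusions for those stages, together with the virtual counts when $s\le4$, give the following at time $t_s$.

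- $t_s\asymp n(b_{s-1})\asymp\tau$, $\ n(a_{s-1})\ge t_s/2$, and $W_{s-1}(t_s)\ge M^3t_s/2$.
- $n(z_{s-1})\asymp M^{-18}\tau$, $\ n(z_{s+2})=O(M^{-26}\tau)$, and $n(z_s),n(z_{s+1})=O(M^{-34}\tau)$.
- Every core action with subscript $s+1$ or $s+2$ has count $O(M^{-2}\tau)$. The count $n(c_{s+1})$ is $O(M^{-16}\tau)$, and hence so are the record lengths of $p_{s+1}$ and $h_{s+1}$.
- $N\asymp M^{-3}\tau$, and the record of $h_s$ has $O(M^{-16}\tau)$ entries that are not stale.
- The record of $h_{s+1}$ is empty if $s\le3$. Otherwise its length is $\gtrsim M^{-19}\tau$ and exceeds $N_1$.

Note also that $k\le M^{-40}\tau$.

No context of this stage has $z_{s-1}$ or $z_{s+2}$ in its record, and only $h_{s+1}$ can have $z_{s+1}$. Put

$$L=H\lambda(z_{s-1})\asymp M^{17}\tau/t\gtrsim M^9.$$

Then $H\lambda(z_{s+2})=o(L)$. Outside context $h_{s+1}$ we also have $H\lambda(z_{s+1})=o(L)$.

Call a row *remote* if it is not one of $a_{s-1},b_s,a_s,a_{s+1}$. A remote core row earns at most $H$ against $z_{s-1}$ and at most $2H$ against $z_s$, whereas $a_s$ earns at least $2H$ against both. Together with (a2), this shows that outside context $h_{s+1}$ every remote row falls short of $a_s$ by at least $(1-o(1))L$, and is excluded. For the other rows, Fig. 1 gives

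$$U(a_s)-U(a_{s+1})=(1+o(1))L-J\lambda(z_s)-(2H+K)\lambda(z_{s+1}),\tag{a3}$$

$$U(b_s)-U(a_{s-1})\ge M^3\lambda(c_s)-2H\lambda(z_{s+2}),\tag{a4}$$

$$\begin{aligned}U(a_s)-U(b_s)={}&\lambda(c_s)-(M^8-M^7)\lambda(c_{s-1})-(M^4+M^3)\lambda(c_{s+1})\\&-(M^8-M^4)\lambda(c_{s+2})+J\lambda(z_{s-1})\\&+(2H-M^8)\lambda(z_s)-(H+K)\lambda(z_{s+1}).\end{aligned}\tag{a5}$$

*Phase I: $t<\eta T/4$.* We claim that only $p_s$ and $q_s$ are played. By induction, the context is one of these two, or it has an empty record (at time $t_1$).

Equation (a3) excludes $a_{s+1}$. Equation (a5) gives

$$U(a_s)-U(b_s)\le1-(1-o(1))\eta T/t<-2,$$

which excludes $a_s$. For $t\ge2t_s$, the right side of (a4) is at least $\eta M^3/2-O(M^9\tau/t)$. Hence $a_{s-1}$ is excluded after a time $O(M^6\tau)$. It follows that

$$\mu(a_{s-1})=O(M^6\tau/t),\qquad\text{and so}\qquad K\mu(a_{s-1})=o\big(H\mu(b_{s-1})\big).\tag{a6}$$

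The first bound is trivial up to any fixed multiple of $M^6\tau$. After a large enough multiple, the context is $q_s$, its record has length at least $t/2$, and $n(a_{s-1})=O(M^6\tau)$. The second bound follows from $\mu(b_{s-1})\asymp\tau/t$.

For player 2, we have $\mu(a_{s-1})+\mu(b_s)\ge\eta/2$ and

$$V(c_s)\le1-M^3\mu(a_{s-1})+O(M^6\tau/t).$$

By Fig. 1, (a2) and (a6), each of $c_{s+1},c_{s+2},z_s$ and the outside columns costs at least $M^3\mu(b_s)+M^8\mu(b_{s-1})$. Every other $z$-column costs at least $\eta H/2-K$. All these columns are excluded.

It remains to exclude $c_{s-1}$. Each period of this phase adds at least $M^3$ to $W_{s-1}$, and every row in the current record favors $c_s$ over $c_{s-1}$. Thus $V(c_{s-1})-V(c_s)\ge\eta M^3/2$. This proves the claim.

The phase ends with $q_s$, which has by then been played $(1-o(1))\eta T/4$ times.

*Phase II: $\eta T/4\le t<t_{s+1}$.* Now $t\asymp T$ and $L\asymp M^9$. The counts $n(b_s),n(c_s)$ and the record length of $q_s$ are at least $\eta T/8$. Put

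$$\zeta=M^{-7}N/10\asymp M^{-18}T.$$

We prove three assertions together, by induction on time.

(A) Player 2 chooses $c_s$, $c_{s+1}$ or $z_s$, and chooses $z_s$ only in context $h_s$. Moreover, $n(z_s)\le10\zeta$.

(B) While $n(z_s)<\zeta$, he does not choose $c_{s+1}$, and he chooses $z_s$ in context $h_s$ whenever its record has length at least $k$.

(C) Player 1 chooses $b_s$, $a_s$ or $a_{s+1}$. He chooses $b_s$ only while $n(z_s)<\zeta$. He chooses $a_{s+1}$ only in context $h_s$, or in context $h_{s+1}$ while its record has length $O(M^{-16}T)$.

These assertions preserve Fig. 2. They also imply that $f(a_{s-1})=O(M^{-2})$, that $f(b_{s-1})\asymp M^{-8}$, and that $b_{s+1},a_{s+2},b_{s+2}$ have overall frequency $O(M^{-10})$.

*Proof of (A).* No context of this phase has $b_{s-1}$ or $b_{s+2}$ in its record, so $V(c_{s+1})=O(M^7)$. The columns $c_{s-1},c_{s+2}$ and the outside columns cost at least $M^8\mu(b_s)-M^3\gtrsim M^8$. Each $z$-column other than $z_s$ costs at least $H\mu(b_s)-2K$. Here we use that if $u_3$ is in the record of $h_{s+1}$, that record is longer than $N_1$. All these columns are excluded.

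Apart from $h_s$, only the context $q_s$ can have $a_{s-1}$ in its record. Hence (a6) remains true outside context $h_s$, and there $V(z_s)\ge M^8\mu(b_s)$ excludes $z_s$.

In context $h_s$, let $Z$ be the sum of $\pi(r,z_s)$ over the record. Since $\pi(f,z_s)\ge M^8f(b_s)$, a choice of $z_s$ requires $Z<0$. The stale entries contribute $-KN$ to $Z$, and the others contribute positively. By (C), each play of $z_s$ made when $n(z_s)\ge\zeta$ adds at least $2H$. There are therefore at most $KN/(2H)+1=5\zeta+1$ such plays.

*Proof of (B).* Suppose $n(z_s)<\zeta$. By induction, $h_s$ has occurred at most $\zeta+k+1$ times in this phase. Every profile other than $q_s$ played so far in the phase either is $h_s$ or immediately follows it. Hence only $O(\zeta)$ periods of the phase differ from $q_s$, and $f(a_s),f(a_{s+1})=O(M^{-8})$.

If the context is not $h_s$, or if player 2's $\alpha$ is zero, then

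$$V(c_{s+1})-V(c_s)\ge M^4\mu(b_s)-O(M^3),$$

which excludes $c_{s+1}$.

Otherwise the context is $h_s$ and $\alpha\ge\eta$. At most $(1+o(1))\zeta$ entries of its record are not stale. Its length is thus at most $2N$, and

$$Z\le-KN+3H(1+o(1))\zeta\le-KN/2.$$

Since $\pi(f,z_s)=O(M^{27})$, we get $V(z_s)\le-\eta K/4+O(M^{27})$. Both $c_s$ and $c_{s+1}$ cost at least $-M^3$, so $z_s$ is chosen.

*Proof of (C).* Equation (a4) excludes $a_{s-1}$. Suppose first that the context is not $h_{s+1}$, so that remote rows are excluded. If $n(z_s)\ge\zeta$, then $H\lambda(z_s)\gtrsim M^{17}$, and (a5) excludes $b_s$. If the context is not $h_s$ either, then $J\lambda(z_s)=O(M^7)$, and (a3) excludes $a_{s+1}$.

Now let the context be $h_{s+1}$. By (B), $n(z_s)\ge\zeta$. The initial bounds on the record of $h_{s+1}$ give $\lambda(z_{s+1})=O(M^{-15})$. Every row other than $a_s,a_{s+1},b_{s+1}$ therefore falls short of $a_{s+1}$ by at least

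$$H\lambda(z_s)-J\lambda(z_{s+1})-O(L)\gtrsim M^{17}.$$

Row $b_{s+1}$ falls short of the average of $a_s$ and $a_{s+1}$ by at least $(1/2-o(1))L$. Finally, by (a3), a choice of $a_{s+1}$ requires $g(z_{s+1})\gtrsim M^{-26}$. As $n(z_{s+1})=O(M^{-34}\tau)$, the record must then have length $O(M^{-8}\tau)=O(M^{-16}T)$.

This establishes (A)–(C). We now count the plays in Phase II.

*The count $n(z_s)$ reaches $\zeta$ by time $4T$.* Otherwise, by the proof of (B), $q_s$ follows itself at some time $t\in[3T,4T]$. At that time $\lambda(c_s)=1-o(1)$ and $M^8\lambda(c_{s-1})\le T/t\le1/3$. The other negative terms of (a5) are $o(1)$. Thus $b_s$ is excluded, a contradiction. Together with (A), this proves (iii).

*Plays of $a_{s+1}$ and $h_s$ are rare.* Call a decision *early* if its context is $p_{s+1}$ or $h_{s+1}$ and the record is shorter than $\tau$. There are at most $2\tau$ early decisions. At every other decision, $\mu(b_{s+1})+\mu(a_{s+2})=O(M^{-10})$, and

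$$V(c_s)-V(c_{s+1})\ge(M^7-1)\mu(a_{s+1})-M^4-O(M^3).$$

At such a decision, therefore,

$$c_s\text{ is chosen only if }\mu(a_{s+1})\le2M^{-3}.\tag{a7}$$

Once $n(a_{s+1})$ exceeds $60\eta^{-2}M^{-3}T$, only early decisions can produce $h_s$. By (C), throughout the phase

$$n(a_{s+1})\le60\eta^{-2}M^{-3}T+O(\tau)\le61\eta^{-2}M^{-3}T.\tag{a8}$$

When $n(z_s)$ reaches $\zeta$, the record of $h_s$ has length $O(\tau)$ and contains at least $(1-o(1))\zeta\ge k$ entries with column $z_s$. From then on, as long as its length is at most $M^{-5/2}T$, we have $J\lambda(z_s)\gtrsim M^{19/2}$ in context $h_s$. By (a3) and (C), each further entry then has row $a_{s+1}$. In view of (a8), the length remains $O(M^{-3}T)$.

Consequently, after time $4T$ all but $O(M^{-3}T)$ periods have the profile $p_{s+1}$.

*The stage ends at $p_{s+1}$.* Choose a decision at a time $t^*\in[4T,5T]$ that is not early and at which $p_{s+1}$ follows itself. The record contributes at most $M^3+2$ to $V(c_s)-V(c_{s+1})$. Since $c_{s+1}$ is not excluded, $W_s(t^*)\ge-2M^3t^*/\eta$. Each later period adds at least $M^3$ to $W_s$, so

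$$W_s(t)\ge M^3(t-15T/\eta)\qquad(t\ge t^*).$$

For $t\ge20T/\eta$ this excludes $c_s$ in context $p_{s+1}$, whose record also favors $c_{s+1}$. From then on $p_{s+1}$, once played, is repeated. This proves (i). All the bounds in (ii) have now been obtained as well.

*The next stale record is written.* At time $t_{s+1}$,

$$0\le W_s\le M^7n(a_{s+1})-M^4n(b_s)+O(M^3T).$$

Hence

$$n(a_{s+1})\ge(\eta/8-o(1))M^{-3}T.\tag{a9}$$

By (A) and (C), all but $O(\tau)$ of these plays occur in this phase, follow $h_s$, and are paired with $c_s$ or $c_{s+1}$. Consider the last one that follows $h_s$ and is paired with $c_s$, if there is one. Either the record of $h_s$ was then shorter than $k$, or (a7) gives $g(a_{s+1})\le2M^{-3}/\eta$. That record has length $O(M^{-3}T)$, so there are only $O(M^{-6}T)$ such plays.

Thus $h_{s+1}$ follows $h_s$ a total of $(1-o(1))n(a_{s+1})$ times. By (C) and the initial bound on its length, all but $O(M^{-16}T)$ entries in the record of $h_{s+1}$ have row $a_s$. Since $N_1=O(\tau)$, we get $N_{s+1}=(1+o(1))n(a_{s+1})$. Now (a8) and (a9) give (iv). ∎

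We return to Proposition 1. By Step 1 and Lemma A1, $r^*$ and $c^*$ are never played. At the end of Phase I of stage $s$, the context is $q_s$, and both the history and the record of $q_s$ consist of $q_s$ except for a fraction $o(1)$. The beliefs and the overall frequencies therefore come close to each of the four profiles $(b_s,c_s)$ infinitely often. None of them converges. ∎

*Proof of Proposition 2.* We use the following form of a known robustness property [3, 8, 13]. The short proof rests on the continuous-time calculation in Harris [7].

LEMMA A2. *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose that, from some term of a sequence of profiles onward, each action is within $\gamma$ of optimal against the frequency of the opponent's preceding actions. Then the frequencies eventually stay within $\varepsilon$ of $m$.*

*Proof of Lemma A2.* Let $X(t),Y(t)$ be the linearly interpolated count vectors, and put

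$$\Phi(t)=\max_r\pi(r,Y(t))-\min_y\pi(X(t),y).$$

Fix $\rho>0$. We claim that if $\gamma$ is small, $n$ is large, and the hypothesis holds for terms $n+1,\dots,2n$, then $\Phi(t)\le\Phi(n)+\rho n$ on $[n,2n]$.

Otherwise, take counterexamples with $\gamma\to0$ and $n\to\infty$. The rescaled paths $\sigma\mapsto(X(n\sigma),Y(n\sigma))/n$ on $[1,2]$ are bounded and uniformly Lipschitz. A subsequence converges uniformly to a path $(\bar X,\bar Y)$ along which $\Phi$ rises by at least $\rho$.

An action that is not a best response at a point of the limit path is eventually unused near that point. Hence $\bar X'$ and $\bar Y'$ are mixed best responses almost everywhere. At almost every point, the derivative of $\max_r\pi(r,\bar Y)$ equals $\pi(r,\bar Y')$ for each maximizing $r$, and so equals $\pi(\bar X',\bar Y')$. The same holds for the minimum. Thus $\Phi$ is constant along the limit path, a contradiction.

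Summing the claim over doubling intervals gives $\limsup_t\Phi(t)/t\le2\rho$. The ratio $\Phi(t)/t$ is a continuous nonnegative function of the frequencies, and it vanishes only at $m$. By compactness, a small enough $\rho$ proves the lemma. ∎

If beliefs are eventually within a small $\delta$ of the overall frequencies, apply Lemma A2, with $\varepsilon/2$, to the whole history.

If they are eventually within $\delta$ of the conditional frequencies, take any pattern of the common limiting length that occurs infinitely often. Eventually both players use it at every occurrence, so Lemma A2 applies to its record. There are finitely many such patterns, and the others of that length eventually cease to occur.

In both cases the beliefs are eventually within $\varepsilon/2+\delta\le\varepsilon$ of equilibrium. If $m$ is strict, choose $\varepsilon$ so small that this forces the equilibrium actions. Play is then eventually constant, and both kinds of frequency converge to $m$. ∎

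*Proof of Corollary 2.1.* If $\beta=0$, then $\lambda_i^t-f_i^t\to0$. If $\beta=1$, then $\lambda_i^t-g_i^t\to0$. In either case Proposition 2 applies for every $\varepsilon$.

If $0<\beta<1$, choose $\theta>0$ and $k\ge2$ such that $\beta^t\in[\theta,1-\theta]$ for $t\ge k$. Take the rules (2) with $k_i(1)=k$. No pattern is recognized before time $k$, so the earlier weights are irrelevant and Proposition 1 applies. ∎

*Proof of Corollary 2.2.* Discontinuous adjustment gives $\|\lambda_i^t-g_i^t\|\le\kappa_i^t$. Hence Proposition 2 applies for every $\varepsilon$. ∎
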